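\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\se}{\mathsf{e}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}

\title{Gradient Flow Can Fail to Train Infinitely Large ResNets\\ from Gaussian Initialization, However Large the Hidden Dimension}
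\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Global convergence theorems for ResNets in the mean-field regime suppose that the weights converge, or that the initial loss is small. We prove that the unconditional statement is false for the standard model, the one that arises from Gaussian initialization when depth, width and hidden dimension all grow. For $\tanh$ and every similar sigmoid, and for every choice of initial variances, there is a finite data set that six neurons fit exactly, but on which the gradient flow of the infinite ResNet keeps $99\%$ of its initial loss forever. This holds for every hidden dimension larger than the input dimension, with the embedding and the readout either fixed or trained. On this data set the training time of finite ResNets tends to infinity with their depth. For the population risk with a trained readout the failure is stable: on an open set of problems with a given symmetry, realizable ones included, either the loss stays positive or the weights diverge. The obstruction is a winding number of the hidden trajectories. It is created by training and is not forced by the target.
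\end{abstract}

\noindent\textbf{Keywords:} Overparameterization, Mean-Field, ResNet, Gradient Flow, Winding Number.

\section{Introduction}

A ResNet with $L$ layers, $M$ neurons per layer and a $D$-dimensional hidden state maps an input $x\in\RR^d$ to a number $F(x)$ through
\begin{equation}\label{eq:resnet}
z_0=Vx,\qquad
z_{l+1}=z_l+\frac1{ML}\sum_{m=1}^M u_{l,m}\,\sigma(w_{l,m}\cdot z_l+b_{l,m}),\qquad
F(x)=a\cdot z_L .
\end{equation}
Here $V\in\RR^{D\times d}$ is the embedding, $a\in\RR^D$ is the readout, and $\theta=(u,w,b)\in\RR^{2D+1}$ is the parameter of one neuron. Given a data distribution $\zeta$ and a target $y$, training decreases the loss $\mathcal E=\frac12\EE_{x\sim\zeta}(F(x)-y(x))^2$ by following its gradient.

In a large network, the neurons at depth $t=l/L$ are described by a distribution $\rho(\theta,t)$. The forward pass and the training process, in training time $s$, become
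\begin{equation}\label{eq:pde}
\frac{\rd z}{\rd t}=\int u\,\sigma(w\cdot z+b)\,\rho(\mathrm d\theta,t),
\qquad
\partial_s\rho=\nabla_\theta\cdot\Big(\rho\,\nabla_\theta\frac{\delta E}{\delta\rho}\Big),
\end{equation}
where $E$ is the loss of the limiting network. For two homogeneous classes of blocks, and under regularity conditions, \citet{ding2021} proved that \emph{if} $\rho$ converges as $s\to\infty$, then its limit has zero loss. They deduced that a training time independent of $L$ and $M$ suffices for any prescribed accuracy. The question behind their work is whether the convergence hypothesis can be deleted. Does a large enough ResNet always fit its data?

There is an obvious obstacle if the hidden state has no more coordinates than the input, because the flow of an ODE is invertible. It disappears in the standard setting. There $D$ is large, and independent Gaussian choices of $V$ and $a$ are asymptotically orthogonal, so the network can keep a copy of $x$ and write its answer in a spare coordinate. \citet{chaintron2026b} showed that \eqref{eq:pde}, with such a spare coordinate and a Gaussian initial distribution, is the joint limit of \eqref{eq:resnet} as $L,M,D\to\infty$ in the usual proportions. It is therefore the model in which the question should be asked.

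We show that the answer is no. The following results hold for sigmoidal activations and all initial variances.
\begin{itemize}
\item For every $\delta>0$ there is a finite data set, exactly fitted by six neurons, on which
\[
E(s)\ge(1-\delta)E(0)\qquad\text{for all }s\ge0 .
\]
The same data set works for every $D>d$. The result holds with $V$ and $a$ fixed, and also with $V$ and $a$ trained (Theorem~\ref{thm:main}).
\item On this data set, no training time suffices for all large finite ResNets. The time needed to remove a fraction $2\delta$ of the loss tends to infinity in probability as $L\to\infty$ with $D=O(M)$ (Theorem~\ref{thm:finite}).
\item When the readout is trained and the data have a continuous part, failure needs no tuning. For an open set of symmetric problems, the uniform error stays bounded away from zero, and the flow cannot converge to a network with zero loss (Theorem~\ref{thm:stable}).
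\end{itemize}

The mechanism is as follows. Inputs far from the origin saturate most neurons, so they see the ResNet as a two-layer network. Fitting them creates a shear in the hidden dynamics near the origin. This shear gives the wrong sign to a second group of inputs, which lie close to the origin. The network can repair the sign in two ways: it can undo the shear, or it can rotate the hidden state onward through a half-turn. Gradient flow chooses the first way when the shear is absent and the second when it is strong. The two outcomes have different winding numbers, and the decrease of the loss makes each of them irreversible. At some intermediate strength, neither outcome occurs.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:assumptions} fixes the setting. The argument then has three parts.
\begin{itemize}
\item[--] Section~\ref{sec:planar} introduces the data sets and reduces their training to a planar model.
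\item[--] Section~\ref{sec:failure} defines the winding number and proves the failure on finite data.
\item[--] Section~\ref{sec:stable} proves the stable failure for the population risk.
\end{itemize}

\section{Related Work and Perspectives}\label{sec:related}

Earlier results on the long-time behavior of \eqref{eq:pde} fall into three groups: optimality of limits, local convergence, and obstructions.

The first group descends from the theorem of \citet{chizat2018} for two-layer networks, which was corrected in the bounded case and extended by \citet{petit2026}. Versions for ResNets are due to \citet{lu2020} and \citet{ding2022,ding2021}. All of them assume that the flow has a limit. \citet{isobe2023} proves convergence for a regularized loss, but to a critical point that need not be optimal. For deep linear ResNets, \citet{zhang2026} obtain exponential convergence under an a priori bound on the residual path.

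The second group proves convergence from a local Polyak--\L{}ojasiewicz inequality \citep{barboni2022,marion2024,chen2024,barboni2025}. These theorems require the initial loss to be small, or the width or the output scale to be large enough to have the same effect. They do not apply to the labels used below.

The third group consists of negative results for networks without spare coordinates. \citet{bartlett2018} showed that a square deep linear network started at the identity does not learn a symmetric target with a negative eigenvalue. \citet{dupont2019}, \citet{zhang2020} and \citet{kuehn2026} exhibit targets that narrow neural ODEs or ResNets cannot represent. Both kinds of obstruction have known remedies. Augmenting the hidden state restores expressivity \citep{dupont2019,zhang2020}, and in the linear case an asymmetric initialization with zero output restores global convergence \citep{wu2019}. Our networks are augmented, start with zero output, and can represent the target exactly. We are not aware of an earlier counterexample in this setting.

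Two papers are closest to ours. From \citet{ding2021} we take the question, the formulation \eqref{eq:pde}, and the aim of treating finite data, finite networks and the population risk together. Our block is the conventional one in their paper. It is a vector-valued analogue of their partially $1$-homogeneous class, and nothing here contradicts their conditional theorems. From \citet{chaintron2026b}, which builds on \citet{chizat2025} and \citet{chaintron2026a}, we take the initialization. Without biases, our infinite network is their Gaussian Mean ODE with a scalar output. Their limit theorems concern a bounded number of gradient steps and leave the long-time behavior open.

Several tools are borrowed. The fact that many irrelevant input coordinates act as a Gaussian smoothing of the activation is familiar for two-layer networks \citep{abbe2022}. A logarithmic modulus of continuity for the gradient, similar to our Lemma~\ref{lem:stability}, appears in \citet{chaintron2026b}. The balance relations in Lemma~\ref{lem:shear} are of the type studied by \citet{du2018}. The final step is a shooting argument, and we use the Pr\"ufer angle, Sturm's comparison theorem and Osgood's criterion \citep{hartman1964}.

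\section{Assumptions and Notations}\label{sec:assumptions}

The following two assumptions are in force throughout.

\begin{assum}[Activation]\label{as:sigma}
The function $\sigma$ is $\mathcal C^2$, its derivatives $\sigma'$ and $\sigma''$ are bounded, and it has finite limits $\sigma(-\infty)<\sigma(+\infty)$.
\end{assum}

\begin{assum}[Initialization]\label{as:init}
We have $D\ge d+1$, $V^0x=(x,0)$ and $a^0=e_{d+1}$. The components of an initial neuron $\theta^0$ are independent, with
\[
u^0\sim N(0,\varsigma_u^2I_D),\qquad w^0\sim N(0,\varsigma_w^2I_D),\qquad b^0\sim N(0,\varsigma_b^2).
\]
Here $\varsigma_w>0$, $\varsigma_u\ge0$, $\varsigma_b\ge0$, and $\EE\,\sigma'(b^0)>0$.
\end{assum}

These assumptions cover $\tanh$, $\arctan$, $\operatorname{erf}$ and the logistic function, with arbitrary variances. We allow networks without biases, in which $b\equiv0$ is not trained. We also allow three training protocols:
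\begin{itemize}
\item \emph{fixed readout}: only the neurons are trained, as in \citet{ding2021};
\item \emph{trained readout}: the neurons and $a$ are trained, and $V$ is either fixed or trained.
\end{itemize}
Gradients are always taken with respect to the trained variables.

We work with the characteristics of \eqref{eq:pde}. A neuron is labeled by its depth and its initial value, so that $\theta=\theta(t,\theta^0)$, and $\rho(\cdot,t)$ is the law of $\theta(t,\theta^0)$. We write $\av{\cdot}_t$ for the expectation over $\theta^0$ at depth $t$, and $\av{\cdot}=\int_0^1\av{\cdot}_t\rd t$. The corresponding $L^2$ norms are $\|\cdot\|_t$ and $\|\cdot\|$. The full parameter $\Theta=(\theta,a,V)$ lies in the Hilbert space $\cH$ with norm $\|\Theta\|^2=\av{|\theta|^2}+|a|^2+|V|_F^2$. The infinite network and its loss are
\begin{equation}\label{eq:forward}
\begin{gathered}
z'(t;x)=\av{u\,\sigma(w\cdot z(t;x)+b)}_t,\qquad z(0;x)=Vx,\qquad F(x)=a\cdot z(1;x),\\
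E=\tfrac12\,\EE_{x\sim\zeta}\big(F(x)-y(x)\big)^2 .
\end{gathered}
\end{equation}
Training is the gradient flow in $\cH$,
\begin{equation}\label{eq:flow}
\dot\Theta=-\nabla E(\Theta),\qquad \Theta(0)=\Theta^0=(\theta^0,a^0,V^0).
\end{equation}
We write $F_s$ and $E(s)$ for the predictor and the loss at time $s$. Since $u^0$ is centered, $z(t;x)=(x,0)$ at $s=0$. Thus $F_0=0$ and $E(0)=\frac12\EE\,y^2$.

A \emph{problem} is a pair $(\zeta,y)$ in which $\zeta$ has compact support and $y$ is measurable and locally bounded.

\begin{proposition}\label{prop:wellposed}
For every problem, \eqref{eq:flow} has a unique global $\mathcal C^1$ solution, and $\dot E=-\|\dot\Theta\|^2$. On bounded time intervals, $\Theta(s)$, $E(s)$ and $z(t;x)$ depend uniformly continuously on $\zeta$ in total variation and on $y$ in the supremum norm, as long as the inputs and the labels stay in fixed bounded sets. The coordinates $d+2,\dots,D$ never move and do not affect $F_s$.
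\end{proposition}

The proof is in Appendix~\ref{app:wellposed}. In view of the last statement we take $D=d+1$ for the infinite network.

\begin{definition}\label{def:symmetric}
Consider the maps $U(x_1,x')=(\iota x_1,U'x')$, where $\iota=\pm1$ and $U'$ is a signed permutation of $x'=(x_2,\dots,x_d)$. A problem is \emph{symmetric} if $\zeta$ is invariant under all these maps and $y(Ux)=\iota\,y(x)$.
\end{definition}

Our targets will be odd functions of $x_1$ alone. Such targets pose no difficulty of approximation.

\begin{lemma}\label{lem:realizable}
On a bounded set, every continuous odd function of $x_1$ is a uniform limit of odd functions of $x_1$ that are computed by finite ResNets. Any values prescribed at three positive values of $x_1$ are attained by such a function with six neurons. The infinite network computes the same functions.
\end{lemma}

\begin{proof}
Take $a=a^0$, $V=V^0$, and neurons with $u\in\RR e_{d+1}$, $w\in\RR e_1$ and $b=0$. No neuron reads what another writes. Hence two neurons produce any multiple of $\sigma^o(vx_1)$, where $\sigma^o(h)=\frac12(\sigma(h)-\sigma(-h))$ and $v>0$.

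Suppose that a finite signed measure $m$ on $(0,B]$ annihilates all these functions. Since $|\sigma^o(h)|\le C\min\{|h|,1\}$, integration against $v^{-\xi-1}\mathrm dv$ gives
\[
\int_0^\infty h^{-\xi-1}\sigma^o(h)\rd h\cdot\int x_1^\xi\rd m(x_1)=0,\qquad 0<\operatorname{Re}\xi<1 .
\]
The first factor is analytic and not identically zero, because $\sigma^o\ne0$. The second factor therefore vanishes for all $\operatorname{Re}\xi>0$, and $m=0$. This proves density. The vectors of values at three points then span $\RR^3$, so three of them form a basis.
\end{proof}

\section{From the ResNet to a Planar Model}\label{sec:planar}

Let $\Lambda$ be a finite set of positive \emph{scales}, with one label $y_\ell$ for each $\ell\in\Lambda$. Let $\zeta$ be uniform on the points
\begin{equation}\label{eq:data}
x=\ell\,(\pm e_1\pm e_k),\qquad \ell\in\Lambda,\quad 2\le k\le d,\qquad\text{with}\quad y(x)=\operatorname{sign}(x_1)\,y_\ell ,
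\end{equation}
where the two signs vary independently. This is a symmetric problem. We write $x_\ell=\ell(e_1+e_2)$ for a representative point of scale $\ell$.

The informative input direction and the readout span a plane $\Pi$ in the hidden space, with basis $\se_1=e_1$ and $\se_2=e_{d+1}$. We also write $\Pi$ for the orthogonal projection onto this plane. When $d$ is large, each of the other coordinates is used by only a small fraction of the data. Its weights hardly move, and they add an independent Gaussian variable to the preactivation. Accordingly, with $Z\sim N(0,1)$, define
\[
\sigma_\ell(h)=\EE\,\sigma(h+\ell\varsigma_wZ),\qquad
\Sigma_\ell(h,b)=\tfrac12\big[\sigma_\ell(b+h)-\sigma_\ell(b-h)\big].
\]
The \emph{planar model} has $u,w,a,V\in\Pi$. It starts from $V=\se_1$, $a=\se_2$ and the planar components of $\theta^0$, and it follows the gradient flow of $\cL$, where
\begin{equation}\label{eq:planar}
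z_\ell'=\av{u\,\Sigma_\ell(w\cdot z_\ell,b)}_t,\quad z_\ell(0)=\ell V,\quad F_\ell=a\cdot z_\ell(1),\qquad
\cL=\frac12\sum_{\ell\in\Lambda}(F_\ell-y_\ell)^2 .
\end{equation}
This flow is globally well posed as well, and $\dot\cL=-\|\dot\Theta\|^2$ (Appendix~\ref{app:wellposed}).

\begin{proposition}\label{prop:reduction}
Fix $\Lambda$, the labels and $S>0$. Consider the infinite ResNet trained on \eqref{eq:data}, at time $|\Lambda|s$. As $d\to\infty$, its quantities $|\Lambda|E$, $a$ and $\Pi z(t;x_\ell)$ converge to the quantities $\cL$, $a$ and $z_\ell(t)$ of the planar model at time $s$, uniformly in $s\le S$ and $t\in[0,1]$.
\end{proposition}

The proof is in Appendix~\ref{app:reduction}. We use this approximation only on a bounded time interval. All statements about infinite time are proved directly for the ResNet, with $d$ fixed.

\section{Failure of Convergence to the Global Minimizer}\label{sec:failure}

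\subsection{The twist of a hidden trajectory}

\begin{lemma}\label{lem:symmetry}
For a symmetric problem and every $s\ge0$, we have $F_s(Ux)=\iota F_s(x)$ and $a(s)\in\Pi\setminus\{0\}$. Moreover, $\Pi z(t;x)\ne0$ for all $t\in[0,1]$ whenever $x_1\ne0$.
\end{lemma}

\begin{proof}
Given $U$, let $O$ act as $\iota$ on $\Pi$ and as $U'$ on $\Pi^\perp$, and put $O\theta=(Ou,Ow,b)$. The map
\[
\theta(t,\theta^0)\mapsto O\theta(t,O^{-1}\theta^0),\qquad a\mapsto\iota Oa,\qquad V\mapsto OVU^{-1}
\]
is an isometry of $\cH$ that fixes $\Theta^0$. It replaces $F$ by $\iota F\circ U^{-1}$, so it preserves $E$. By uniqueness it fixes $\Theta(s)$. This gives the first claim, and it shows that the vector field in \eqref{eq:forward} commutes with $O$.

The choice $\iota=1$, $U'=-I$ shows that $a,Ve_1\in\Pi$ and that $Ve_k\in\Pi^\perp$ for $k\ge2$. The choice $\iota=-1$, $U'=I$ shows that the vector field is tangent to $\Pi^\perp$. Its Lipschitz constant is integrable in $t$, so a trajectory that starts outside $\Pi^\perp$ never meets $\Pi^\perp$. Since $\Pi z(0;x)=x_1Ve_1$, it remains to show that $a$ and $Ve_1$ never vanish.

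If $a(s)=0$ then $F_s=0$. If $V(s)e_1=0$ then $F_s$ is both odd in $x_1$ and independent of $x_1$, so again $F_s=0$. In either case $E(s)=E(0)$. The energy identity then gives $\Theta(s)=\Theta^0$, which is a contradiction.
\end{proof}

\begin{definition}\label{def:twist}
Let $x_1>0$. Choose polar angles $\vartheta(t,s;x)$ of $\Pi z(t;x)$ and $\vartheta_a(s)$ of $a(s)$ that are continuous in all variables, with $\vartheta(t,0;x)=0$ and $\vartheta_a(0)=\pi/2$. The \emph{twist} of $x$ at time $s$ is the real number
\[
\Phi(s;x)=\vartheta(1,s;x)-\vartheta_a(s).
\]
In the planar model, the twist $\Phi_\ell(s)$ of $z_\ell$ is defined in the same way, as long as $a$ and $V$ do not vanish.
\end{definition}

Every twist starts at $-\pi/2$, and
\begin{equation}\label{eq:cos}
F_s(x)=|a|\,|\Pi z(1;x)|\cos\Phi(s;x).
\end{equation}
In particular, $\Phi=0$ implies $F_s(x)>0$. \emph{The twist of a point cannot change sign while its prediction is negative.} Starting from $-\pi/2$, the prediction becomes negative either by a small clockwise turn, which leaves $\Phi<0$, or by more than a half-turn counterclockwise, which makes $\Phi>0$. The main work of this paper is to show that gradient flow sometimes takes the long way.

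We use the following scales and labels, with $\epsilon=1/R$:
\begin{equation}\label{eq:labels}
\begin{array}{lll}
\text{fixed readout:}&\Lambda=\{\epsilon,R\},& y_\epsilon=-H,\quad y_R=Y;\\[2pt]
\text{trained readout:}&\Lambda=\{\epsilon,R,2R\},& y_\epsilon=-H,\quad y_R=-Y,\quad y_{2R}=-3Y.
\end{array}
\end{equation}
We call $\epsilon$ the \emph{near} scale, and $R$ and $2R$ the \emph{far} scales.

\begin{proposition}\label{prop:twist}
Prescribe any positive value for the ratio $H/Y$. There are $Y>0$, $R>1$ and $s_*>0$ such that, in the planar model with data \eqref{eq:labels}, $a$ and $V$ do not vanish on $[0,s_*]$, and
\[
\cL(s_*)<\tfrac12H^2,\qquad \Phi_\epsilon(s_*)>0>\Phi_R(s_*).
\]
\end{proposition}

The proof occupies Appendix~\ref{app:twist}. Here is the idea. The far points are fitted first. They leave behind a network whose linearization at the origin is
\[
\xi'=A\xi,\qquad A=\begin{pmatrix}0&0\\ c&0\end{pmatrix},
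\]
with $c$ as large as we please. The near points then try to decrease $\xi_2(1)$, where $\xi(0)=\se_1$. The sensitivity of $\xi_2(1)$ to the shear $A_{21}(t)$ is $1$, and its sensitivity to the diagonal entries is at most $c$. Its sensitivity to the feedback entry $A_{12}(t)$ is $c^2t(1-t)$. So gradient flow leaves the shear alone and makes $A_{12}=-Q/c$ slightly negative. This turns the shear into an oscillator, $\xi_2''+Q\xi_2=0$. The potential $Q$ grows until the oscillator completes half a period.

Propositions~\ref{prop:reduction} and~\ref{prop:twist} have the following consequence, because polar angles converge under uniform convergence of nonvanishing vectors on a compact set.

\begin{corollary}\label{cor:twist}
Prescribe any positive value for $H/Y$. There are $Y$, $R$, $d$ and $s_*$ such that the infinite ResNet trained on \eqref{eq:data} and \eqref{eq:labels} satisfies
\[
E(s_*)<E_c:=\frac{H^2}{2|\Lambda|},\qquad \Phi(s_*;x_\epsilon)>0>\Phi(s_*;x_R).
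\]
\end{corollary}

\subsection{A data set that is never fitted}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:sigma} and~\ref{as:init} hold, and fix one of the three training protocols. For every $\delta\in(0,1)$ there are a dimension $d$ and a finite data set in $\RR^d$, with distinct inputs and $E(0)>0$, that has the following properties.
\begin{itemize}
\item A ResNet with six neurons fits the data exactly, and the minimum of $E$ is zero.
\item For every $D\ge d+1$, the gradient flow \eqref{eq:flow} satisfies
\[
E(s)\ge(1-\delta)\,E(0)\qquad\text{for all }s\ge0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Apply Corollary~\ref{cor:twist} with $H^2/Y^2=10/\delta$. For $\lambda\in[0,1]$, multiply the labels of the far points by $\lambda$, and let $E^\lambda$, $F^\lambda$ and $\Phi^\lambda$ refer to the resulting problem. Each of these problems is symmetric, and by Lemma~\ref{lem:realizable} each is fitted by six neurons. By Proposition~\ref{prop:wellposed} and Lemma~\ref{lem:symmetry}, $E^\lambda(s)$ and $\Phi^\lambda(s;x_\epsilon)$ are continuous in $(\lambda,s)$.

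All near points have the same squared error, so
\[
E^\lambda(s)\ge\frac{(F_s^\lambda(x_\epsilon)+H)^2}{2|\Lambda|}.
\]
Hence $E^\lambda(s)<E_c$ implies $F^\lambda_s(x_\epsilon)<0$, and then $\Phi^\lambda(s;x_\epsilon)\ne0$ by \eqref{eq:cos}. The loss is nonincreasing. Once it is below $E_c$, the twist of $x_\epsilon$ therefore keeps its sign forever. It follows that the two sets
\[
\mathcal T_\pm=\big\{\lambda\in[0,1]:\ E^\lambda(s)<E_c\ \text{ and }\ \pm\Phi^\lambda(s;x_\epsilon)>0\ \text{ for some }s\big\}
\]
are disjoint. Both are open in $[0,1]$.

By Corollary~\ref{cor:twist}, $1\in\mathcal T_+$. For $\lambda=0$ the initial loss equals $E_c$. Either the flow is stationary, or the loss drops below $E_c$ immediately, while the twist is still close to $-\pi/2$. In both cases $0\notin\mathcal T_+$.

Since $[0,1]$ is connected, some $\lambda$ lies in neither set. For this $\lambda$ and all $s\ge0$,
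\[
E^\lambda(s)\ge E_c\ge\frac{H^2}{H^2+10Y^2}\,E^\lambda(0)\ge(1-\delta)E^\lambda(0).\qedhere
\]
\end{proof}

\begin{remark}\label{rmk:scope}
The labels are found by a connectedness argument, and we do not claim that such finite data sets have positive measure. Still, by Proposition~\ref{prop:wellposed}, for each $S$ the bound $E(S)\ge(1-2\delta)E(0)$ holds for an open set of labels, with no symmetry required. So there is not even a locally uniform rate of convergence. The proof uses the saturation of $\sigma$. Unbounded activations such as ReLU and GELU are not covered.
\end{remark}

\subsection{Consequence for the training of finite ResNets}

Initialize the neurons of \eqref{eq:resnet} independently according to Assumption~\ref{as:init}. Train them by $\dot\theta_{l,m}=-ML\,\nabla_{\theta_{l,m}}\mathcal E$, and train $a$ and $V$ at unit rate if the protocol calls for it.

\begin{theorem}\label{thm:finite}
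Take the data set of Theorem~\ref{thm:main}. For any positive $S$, $\Gamma$ and $\eta$ there is $L_0$ such that, whenever
\[
L\ge L_0,\qquad d+1\le D\le\Gamma M,
\]
we have
\[
\mathbb P\Big(\mathcal E(s)\ge(1-2\delta)E(0)\ \text{ for all }s\le S\Big)\ge1-\eta .
\]
\end{theorem}

The proof is in Appendix~\ref{app:finite}. The theorem covers the regime of \citet{ding2021}, where $D$ is fixed and $L,M\to\infty$, as well as the practical regime $D\propto M$. It shows that a training time independent of the size of the network cannot be obtained without some additional hypothesis.

\section{Stable Failure for the Population Risk}\label{sec:stable}

In Theorem~\ref{thm:main} we joined two problems with opposite twists by a path of problems. We can instead join two \emph{inputs} with opposite twists by a path inside the support of the data. Then no parameter has to be tuned.

\begin{theorem}\label{thm:stable}
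Let Assumptions~\ref{as:sigma} and~\ref{as:init} hold, and let the readout be trained. There exist a ball $\mathcal B\subset\RR^d$ centered at the origin, a segment $I\subset\mathcal B$, positive numbers $H,\delta,s_*$, and a symmetric problem $(\zeta_0,y_0)$ with the following properties. The measure $\zeta_0$ has finite support in $\mathcal B$, and $y_0$ is a smooth, strictly decreasing function of $x_1$. For every $D\ge d+1$ and every symmetric problem $(\zeta,y)$ with
\begin{equation}\label{eq:nbhd}
I\subset\operatorname{supp}\zeta\subset\mathcal B,\qquad
\|\zeta-\zeta_0\|_{\mathrm{TV}}+\sup_{\mathcal B}|y-y_0|<\delta,
\end{equation}
the gradient flow satisfies:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\sup_{x\in I}|F_s(x)-y(x)|\ge H/2$ for all $s\ge s_*$;
\item either $\inf_sE(s)>0$, or $\|\Theta(s)\|\to\infty$;
\item $E(s)$ is not $O(s^{-p})$ for any $p>1$.
\end{enumerate}
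\end{theorem}

\begin{remark}
Condition \eqref{eq:nbhd} allows $\zeta$ to have full support in $\mathcal B$, although it must retain atoms at the points of $\zeta_0$. By Lemma~\ref{lem:realizable}, it also allows targets that a finite ResNet computes exactly. For these targets a network with zero loss exists, and by (b) the flow converges to no such network. The openness is relative to the class of symmetric problems.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Apply Corollary~\ref{cor:twist} with $H=Y/2$, and let $\zeta_0$ be the resulting data distribution. The labels $-H>-Y>-3Y$ at $x_1=\epsilon,R,2R$ extend to a smooth, odd, strictly decreasing function $y_0$. Let $\mathcal B$ have radius $3R$, and let $I$ be the segment from $x_\epsilon$ to $x_R$. Then $y_0\le-H$ on $I$.

By Proposition~\ref{prop:wellposed}, the strict inequalities of Corollary~\ref{cor:twist} survive a small perturbation. Here $E_c=H^2/6$. Thus, for a small enough $\delta<H/2$, every problem satisfying \eqref{eq:nbhd} has
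\[
E(s_*)<\tfrac12\big(\tfrac13-\delta\big)(H-\delta)^2,\qquad \Phi(s_*;x_\epsilon)>0>\Phi(s_*;x_R).
\]
Under the symmetries, the orbits of $x_\epsilon$ and of $x_R$ each have mass at least $\frac13-\delta$, and $y\le-H+\delta$ at both points. The bound on the loss therefore forces $F_s(x_\epsilon)<0$ and $F_s(x_R)<0$ for all $s\ge s_*$. By \eqref{eq:cos}, both twists keep their signs. Hence for every $s\ge s_*$ there is a point $x(s)\in I$ with $\Phi(s;x(s))=0$, and so $F_s(x(s))>0$. This proves (a).

Suppose that $\|\Theta(s_n)\|$ is bounded along a sequence $s_n\to\infty$. By Gr\"onwall's inequality the functions $F_{s_n}$ are uniformly Lipschitz. Hence $F_{s_n}-y\ge H/4$ on the part of $\mathcal B$ within a fixed distance of $x(s_n)$. Since $I$ is a compact subset of $\operatorname{supp}\zeta$, the masses of these sets are bounded below. So is $E(s_n)$, and (b) follows because $E$ is monotone.

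Finally, by the energy identity, the length of the trajectory on $[2^j,2^{j+1}]$ is at most $(2^jE(2^j))^{1/2}$. If $E(s)=O(s^{-p})$ with $p>1$, the total length is finite and $E(s)\to0$. This contradicts (b).
\end{proof}

\appendix

\section{Introduction to Appendix}

Appendix~\ref{app:wellposed} proves a stability estimate that is uniform in the dimensions, and deduces Proposition~\ref{prop:wellposed}. Appendix~\ref{app:approx} applies this estimate twice, to prove Proposition~\ref{prop:reduction} and Theorem~\ref{thm:finite}. Appendix~\ref{app:twist} contains the analysis of the planar model and proves Proposition~\ref{prop:twist}.

The letter $C$ denotes a positive constant that may change from line to line. It may always depend on $\sigma$ and on the variances. We put
\[
\omega(r)=r\log(e+1/r).
\]
This function is increasing and concave, and $\int_0^1\mathrm dr/\omega(r)=\infty$. We use Osgood's criterion in the following form. If $\Delta\ge0$ is continuous and $\Delta(s)\le\varepsilon+C\int_0^s\omega(\Delta)$ on $[0,S]$, then $\sup\Delta$ is bounded by a function of $(\varepsilon,C,S)$ that tends to zero with $\varepsilon$.

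\section{Well-Posedness and Stability Estimate}\label{app:wellposed}

We treat the infinite ResNet, the planar model and the finite ResNet together. Let $\Sigma(h,b)$ stand for $\sigma(h+b)$ or for $\Sigma_\ell(h,b)$. It is bounded together with its first and second derivatives, by a constant that depends only on $\sigma$. In the planar model the input is the scalar $x=\ell$. For the finite ResNet, $\av{\cdot}_t$ is the average over the $M$ neurons of layer $\lfloor Lt\rfloor$, and we put $t_-=\lfloor Lt\rfloor/L$ and $t_+=t_-+1/L$. In the other two models $t_\pm=t$. With
\begin{equation}\label{eq:Pbeta}
P=(w\cdot z(t_-),\,b),\qquad \beta=(\beta_1,\beta_2)=(u\cdot q(t_+))\,\nabla\Sigma(P),
\end{equation}
the state $z$ and the adjoint state $q$ solve
\begin{equation}\label{eq:zq}
z(t)=Vx+\int_0^t\av{u\,\Sigma(P)}_{t'}\rd t',\qquad
q(t)=a+\int_t^1\av{w\,\beta_1}_{t'}\rd t'.
\end{equation}
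The usual adjoint computation gives the Gateaux gradient of $F=a\cdot z(1)$ with respect to $(u,w,b,a,V)$:
\begin{equation}\label{eq:grad}
\nabla F=\big(\Sigma(P)\,q(t_+),\ \ \beta_1z(t_-),\ \ \beta_2,\ \ z(1),\ \ q(0)x^\top\big).
\end{equation}
For the finite ResNet, the gradient in this norm contains the factor $ML$ used in Theorem~\ref{thm:finite}.

\begin{definition}\label{def:regular}
A parameter $\bar\Theta$, an input $x$ and two curves $\bar z,\bar q$ form a \emph{$B$-regular state with error $\mathfrak e$} if:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $|x|$, $|\bar Vx|$, $|\bar a|$, $|\bar z|$ and $|\bar q|$ are at most $B$;
\item the function $k(t)=1+\sup_{|\xi|=1}\big(\|\bar u\cdot\xi\|_t+\|\bar w\cdot\xi\|_t\big)$ satisfies $\int_0^1k^2\le B$;
\item $\av{\exp(|\bar u\cdot\bar q(t_+)|/B)}\le B$;
\item $\bar z$ and $\bar q$ solve \eqref{eq:zq} for $\bar\Theta$ up to errors of supremum norm at most $\mathfrak e$.
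\end{enumerate}
We then define $\bar P$, $\bar\beta$, $\bar F$ and $\overline{\nabla F}$ by the formulas above, with $\bar z,\bar q$ in place of $z,q$.
\end{definition}

\begin{lemma}\label{lem:stability}
Consider a $B$-regular state with error $\mathfrak e$, and let $\Delta=\|\Theta-\bar\Theta\|\le B$. Then
\[
\sup_t|z-\bar z|+\sup_t|q-\bar q|+|F-\bar F|+\|\nabla F-\overline{\nabla F}\|\le C\,\omega(\Delta+\mathfrak e),
\]
where $C$ depends only on $B$ and $\sigma$.
\end{lemma}

\begin{proof}
Let $\Delta_t=\|\theta-\bar\theta\|_t$. By (ii), every scalar function $\varphi$ of the neuron satisfies $|\av{\bar u\varphi}_t|\le k\|\varphi\|_t$ and $|\av{\bar w\varphi}_t|\le k\|\varphi\|_t$. The same holds for $u$ and $w$, with $k+\Delta_t$ in place of $k$. In particular $|z|\le C$. Consequently
\[
\|P-\bar P\|_t\le C\Delta_t+k\,|z-\bar z|(t_-),\qquad
|z-\bar z|(t)\le C(\Delta+\mathfrak e)+C\int_0^tk\,\|P-\bar P\|_{t'}\rd t'.
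\]
Gr\"onwall's inequality with the integrable weight $k^2$ gives $\sup|z-\bar z|+\|P-\bar P\|\le C(\Delta+\mathfrak e)$.

Next let $J=(\bar u\cdot\bar q)\,(\nabla\Sigma(P)-\nabla\Sigma(\bar P))$. Split according to whether $|\bar u\cdot\bar q|\le\lambda$, and use (iii) on the complement. This gives
\[
\|J\|\le C\lambda(\Delta+\mathfrak e)+Ce^{-\lambda/(4B)}.
\]
With $\lambda=4B\log(e+1/(\Delta+\mathfrak e))$ we obtain $\|J\|\le C\omega(\Delta+\mathfrak e)$. Since $\|\bar\beta\|_t\le Ck$, we also have
\begin{align*}
\|\beta-\bar\beta\|_t&\le\|J\|_t+C\Delta_t+C(k+\Delta_t)\,|q-\bar q|(t_+),\\
|q-\bar q|(t)&\le C(\Delta+\mathfrak e)+\int_t^1(k+\Delta_{t'})\,\|\beta-\bar\beta\|_{t'}\rd t'.
\end{align*}
Gr\"onwall's inequality, run backward in $t$, gives $\sup|q-\bar q|+\|\beta-\bar\beta\|\le C\omega(\Delta+\mathfrak e)$. The remaining bounds follow term by term from \eqref{eq:grad}.
\end{proof}

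\begin{corollary}\label{cor:shadow}
Let $\Theta(s)$ be a gradient flow for a problem with $|y|\le B$. Let $\bar\Theta(s)$ be an absolutely continuous path with the same starting point. Suppose that for every $s\le S$ and every input in the support, $\bar\Theta(s)$ is part of a $B$-regular state with error $\mathfrak e(s)$. Put $\overline{\nabla E}=\EE_x[(\bar F-y)\overline{\nabla F}]$ and
\[
\varepsilon=\int_0^S\Big(\mathfrak e(s)+\big\|\dot{\bar\Theta}+\overline{\nabla E}\big\|\Big)\rd s .
\]
Then $\sup_{s\le S}\|\Theta(s)-\bar\Theta(s)\|\to0$ as $\varepsilon\to0$, at a rate that depends only on $B$, $S$ and $\sigma$.
\end{corollary}

\begin{proof}
Let $\Delta(s)=\|\Theta(s)-\bar\Theta(s)\|$. As long as $\Delta\le B$, Lemma~\ref{lem:stability} and the concavity of $\omega$ give $\Delta(s)\le\varepsilon+CS\omega(\varepsilon/S)+C\int_0^s\omega(\Delta)$. Apply Osgood's criterion.
\end{proof}

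\begin{proof}[Proof of Proposition~\ref{prop:wellposed}]
The argument for existence, uniqueness and the energy identity applies to the planar model as well. Consider the closed convex set
\[
\cK_B=\big\{\Theta:\ \|\Theta-\Theta^0\|\le B,\ \ |u-u^0|\le B\text{ almost everywhere}\big\}.
\]
For bounded inputs, Gr\"onwall's inequality bounds $z$ and $q$ in terms of $\|\Theta\|$. Since $u^0$ is Gaussian, every $\Theta\in\cK_B$, with its exact states, is $C(B)$-regular with error zero. Thus $\nabla E$ is bounded on $\cK_B$ and has modulus of continuity $C\omega$ there. By \eqref{eq:grad}, its $u$-component is bounded pointwise, in terms of $\|\Theta\|$ alone.

Euler polygons starting in $\cK_{B/2}$ therefore stay in $\cK_B$ for a time that depends only on $B$. By Osgood's criterion they converge as the step tends to zero, and the limit is the only solution. The continuity of $\nabla E$ on the convex set $\cK_B$ justifies the chain rule, so $\dot E=-\|\dot\Theta\|^2$. Hence $\|\Theta(s)-\Theta^0\|\le\sqrt{sE(0)}$. On each bounded time interval the solution thus remains in some $\cK_B$, and it is global.

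To compare two problems, apply Corollary~\ref{cor:shadow} with $\bar\Theta$ equal to the flow of the second problem, and then apply Lemma~\ref{lem:stability}. Finally, take the solution for $D=d+1$ and append the remaining coordinates of $u^0$ and $w^0$ without moving them. They are centered and independent of everything else. They contribute nothing to \eqref{eq:zq}, and by \eqref{eq:grad} they receive no gradient. By uniqueness this is the solution in dimension $D$.
\end{proof}

\section{Proofs of the Approximation Results}\label{app:approx}

\subsection{Proof of Proposition~\ref{prop:reduction}}\label{app:reduction}

Slow the planar flow down by the factor $|\Lambda|$. Define $\bar\Theta(s)$ by taking $\Pi u$, $\Pi w$, $b$, $a$ and $Ve_1$ from this flow, and leaving all other components at their initial values. Since $\Sigma_\ell$ is odd in $h$, changing the signs of $\Pi u^0$ and $\Pi w^0$ changes the signs of $\Pi u$ and $\Pi w$ and preserves $b$. So the law of the planar neurons is invariant under $(u,w,b)\mapsto(-u,-w,b)$.

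Let $x=\ell(\iota e_1+\iota'e_k)$ with $\iota,\iota'=\pm1$. Averaging over $w_k^0$ replaces $\sigma$ by $\sigma_\ell$, and the invariance just noted replaces $\sigma_\ell$ by $\Sigma_\ell$. The components of $u^0$ outside the plane are centered and independent. Substitution into \eqref{eq:zq} now shows that the exact states of $\bar\Theta$ are
\[
\bar z=\iota z_\ell+\iota'\ell e_k,\qquad \bar q=q_\ell+\chi(t)\,e_k,
\]
where $q_\ell$ is the planar adjoint state and $\chi$ is a bounded scalar function. These states are $B$-regular with error zero, and $B$ does not depend on $d$. The residual at $x$ is $\iota(F_\ell-y_\ell)$.

Write $\nabla E(\bar\Theta)=\frac1{d-1}\sum_{k=2}^dJ_k$, where $J_k$ is the average gradient over the data points with index $k$. The norms $\|J_k\|$ are bounded uniformly in $d$. By \eqref{eq:grad}, $J_k$ consists of three kinds of components.
\begin{itemize}
\item Its components in $\Pi a$ and $\Pi Ve_1$ equal those of $-\dot{\bar\Theta}$.
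\item Its components in $(\Pi u,\Pi w,b)$ depend on the planar neuron and on $(u_k^0,w_k^0)$. Their average over $(u_k^0,w_k^0)$ equals the corresponding component of $-\dot{\bar\Theta}$. Here the average over $\iota$ is what turns $\sigma_\ell$ and $\sigma_\ell'$ into $\Sigma_\ell$ and its partial derivatives.
\item All other nonzero components lie in coordinate $k$ of $u$, $w$ or $a$, or in row or column $k$ of $V$. They involve no other index from $\{2,\dots,d\}$.
\end{itemize}
Hence the vectors $J_k+\dot{\bar\Theta}$ are pairwise orthogonal, and $\|\dot{\bar\Theta}+\nabla E(\bar\Theta)\|\le C/\sqrt{d-1}$. Corollary~\ref{cor:shadow} and Lemma~\ref{lem:stability} complete the proof.\qed

\subsection{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

Since $\mathcal E$ is nonincreasing, it suffices to show that $\mathcal E(S)\to E(S)$ in probability as $L\to\infty$, uniformly over $d+1\le D\le\Gamma M$.

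Let $\bar a$, $\bar V$, $\bar z$ and $\bar q$ be those of the infinite flow. They live in the first $d+1$ coordinates and do not depend on $D$. Given them, \eqref{eq:flow} and \eqref{eq:grad} define an ODE in $s$ for each single neuron. Its solution $\theta(t,\theta^0;s)$ is continuous in $t$. Only $b$ and the first $d+1$ coordinates of $u$ and $w$ move, and for $s\le S$
\[
|u-u^0|\le C,\qquad |w-w^0|+|b-b^0|\le C\big(1+|(u^0_1,\dots,u^0_{d+1})|\big).
\]
Put $\bar\theta_{l,m}(s)=\theta(l/L,\theta^0_{l,m};s)$. This defines a path of finite networks with $\dot{\bar\Theta}=-\overline{\nabla E}$ exactly.

An $M\times D$ matrix of independent standard Gaussian variables has expected squared operator norm at most $C(M+D)$ \citep[Section~4.4]{vershynin2018}. Together with the bounds above, this shows that the quantities in (ii) and (iii) of Definition~\ref{def:regular}, maximized over $s\le S$ and over the data, have bounded expectations. By Markov's inequality, these conditions hold with probability at least $1-\eta/2$ for a suitable $B$.

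The error in \eqref{eq:zq} has two parts. The first is the error of a Riemann sum for a bounded continuous integrand. It is independent of $M$ and $D$, and it tends to zero for each $s$. The second is $(ML)^{-1}$ times a partial sum of independent centered vectors, each with second moment at most $CD$. By Doob's inequality, its supremum over the layers has second moment at most $CD/(ML)\le C\Gamma/L$. Hence $\mathfrak e(S)+\int_0^S\mathfrak e(s)\rd s\to0$ in probability. Corollary~\ref{cor:shadow} and Lemma~\ref{lem:stability} give the claim.\qed

\section{Proof of Proposition~\ref{prop:twist}}\label{app:twist}

In this appendix we work only with the planar model. The subscripts $1$ and $2$ on vectors refer to the basis $\se_1,\se_2$.

\subsection{Far inputs see a two-layer network}

Define
\[
\phi(h)=\frac{\sigma(+\infty)-\sigma(-\infty)}2\,\EE\operatorname{sign}(h+\varsigma_wZ),\qquad
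m=\av{u\,\phi(w\cdot V)},\qquad G=a\cdot m .
\]
The function $\phi$ is bounded and odd, and $\phi'$ is a positive multiple of $e^{-h^2/(2\varsigma_w^2)}$. Put $m_\ell(t)=z_\ell(t)-\ell V$. Then
\begin{equation}\label{eq:split}
F_\ell=\ell\,p+G_\ell,\qquad\text{where}\quad p=a\cdot V,\quad G_\ell=a\cdot m_\ell(1).
\end{equation}

\begin{lemma}\label{lem:far}
Fix $B$, and let $\ell\to\infty$ and $\epsilon\to0$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Uniformly on $\{\|\Theta\|\le B\}$, the curve $m_\ell$ is bounded, $m_\ell(1)\to m$, $\nabla_uG_\ell\to\nabla_uG$ in $L^2$, and $\nabla_\theta G_\ell\to\nabla_\theta G$ in $L^1$.
\item Uniformly on $\cK_B$, we have $\nabla G_\ell\to\nabla G$ and $\nabla F_\epsilon\to0$ in $\cH$. Moreover, $\nabla G$ has modulus of continuity $C\omega$ on $\cK_B$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $h\mapsto\sigma_\ell(\ell h)$ is the convolution of $\sigma(\ell\,\cdot)$ with a fixed Gaussian density. As $\ell\to\infty$ it converges to $\phi$ plus a constant, uniformly together with its first two derivatives. Thus $|\nabla\Sigma_\ell|\le C/\ell$. It follows from \eqref{eq:zq} that $|m_\ell|\le C$ and $|q_\ell-a|\le C/\ell$. At the point $(w\cdot z_\ell,b)=(\ell\,w\cdot V+w\cdot m_\ell,\,b)$ we have
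\[
|\Sigma_\ell-\phi(w\cdot V)|+|\ell\,\partial_h\Sigma_\ell-\phi'(w\cdot V)|\le e_\ell:=C\min\Big\{1,\ \varepsilon_\ell+\frac{|w|+|b|}\ell\Big\},
\]
with numbers $\varepsilon_\ell\to0$. By \eqref{eq:grad},
\begin{align*}
\nabla G_\ell&=\Big(\Sigma_\ell\,q_\ell,\ \ (u\cdot q_\ell)\,\ell\partial_h\Sigma_\ell\,\big(V+\tfrac{m_\ell}\ell\big),\ \ (u\cdot q_\ell)\,\partial_b\Sigma_\ell,\ \ m_\ell(1),\ \ \av{w\,(u\cdot q_\ell)\,\ell\partial_h\Sigma_\ell}\Big),\\
\nabla G&=\Big(\phi\,a,\ \ (u\cdot a)\,\phi'\,V,\ \ 0,\ \ m,\ \ \av{w\,(u\cdot a)\,\phi'}\Big),
\end{align*}
where $\phi$ and $\phi'$ are evaluated at $w\cdot V$. The function $e_\ell$ is bounded and tends to zero in $L^2$. Hence $|u|e_\ell\to0$ in $L^1$, which gives (a). On $\cK_B$ we have $|u|\le|u^0|+B$, so $|u|e_\ell\to0$ in $L^2$ as well. This gives the first claim in (b).

For the near scale, $|z_\epsilon|\le C\epsilon$ and $|\Sigma_\epsilon|+|\partial_b\Sigma_\epsilon|\le C\min\{1,\epsilon|w|\}$. So $\nabla F_\epsilon\to0$ for the same reason. The modulus of continuity of $\nabla G$ follows by truncating $|u|$, as in the proof of Lemma~\ref{lem:stability}.
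\end{proof}

\subsection{The two-layer network creates a strong shear}

Consider the gradient ascent $\mathrm d\Theta/\mathrm d\tau=\nabla G$ from $\Theta^0$. The field $\nabla G$ is tangent to the closed affine subspace on which
\[
a=\alpha\se_2,\qquad V=\nu\se_1,\qquad (u_1,w_2,b)=(u_1^0,w_2^0,b^0),
\]
and $(u_2,w_1)$ depends only on $(u_2^0,w_1^0)$. The reason is that $u_1^0$ and $w_2^0$ are centered and independent of the rest. So the ascent stays in this subspace. With dots denoting derivatives in $\tau$, it reads
\begin{equation}\label{eq:ascent}
\dot u_2=\alpha\,\phi(\nu w_1),\qquad \dot w_1=\alpha\nu\,u_2\,\phi'(\nu w_1),\qquad
\alpha\dot\alpha=\av{u_2\dot u_2}=G,\qquad \nu\dot\nu=\av{w_1\dot w_1}.
\end{equation}
If $a$ or $V$ is fixed, the corresponding equation is replaced by $\alpha\equiv1$ or $\nu\equiv1$. Along this path $\nabla_aG$ is parallel to $\se_2$ and $\nabla_VG$ is parallel to $\se_1$. Therefore
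\begin{equation}\label{eq:orth}
\nabla G\perp\nabla p\qquad\text{along the ascent.}
\end{equation}
Define
\[
T=\int_0^\tau\alpha,\qquad W=\|w_1\|,\qquad c=\av{u_2w_1}\,\EE\,\sigma'(b^0).
\]
The number $c$ is the shear at the origin. The point of the next lemma is that $c$ is much larger than the norm of either of its two factors $u_2$ and $w_1$.

\begin{lemma}\label{lem:shear}
The ascent exists for all $\tau\ge0$, and $G$ is strictly increasing along it. We have $\alpha\ge1$ and $\nu\ge\nu_0$ for some $\nu_0>0$. As $\tau\to\infty$, both $T$ and $W$ tend to infinity. For all large $\tau$,
\begin{gather*}
\alpha+\|u_2\|_{L^4}\le CT,\qquad \nu+\|w_1\|_{L^4}\le CW,\\
c\ge TW/C,\qquad \av{u_2\phi(\nu w_1)}\ge T/C,\qquad \|\phi(\nu w_1)\|\ge1/C .
\end{gather*}
\end{lemma}

\begin{proof}
At $\tau=0$ we have $G=0$ and $\nabla_uG\ne0$. Also $\nabla_uG\neq0$ whenever $G\ne0$. So $G$ is strictly increasing and positive for $\tau>0$. It follows that $\nu>0$ and $\alpha\ge1$, and hence $T\ge\tau$. From \eqref{eq:ascent},
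\begin{equation}\label{eq:apriori}
|u_2|\le|u_2^0|+CT,\qquad \alpha^2\le1+\|u_2\|^2,\qquad
\Big|\frac{\mathrm d}{\mathrm d\tau}w_1^2\Big|\le C\alpha|u_2|,\qquad \nu^2\le1+W^2 .
\end{equation}
These bounds give global existence and the upper bounds on $\alpha$, $\nu$ and $u_2$.

For each neuron the product $u_2w_1$ is nondecreasing. Both $|u_2|$ and $|w_1|$ decrease while this product is negative, and they increase afterward. In particular
\begin{equation}\label{eq:wrongsign}
u_2w_1\ge-|u_2^0w_1^0|,\qquad u_2\,\phi(\nu w_1)\ge-C|u_2^0| .
\end{equation}
The total decrease of $w_1^2$ is at most $(w_1^0)^2$. By monotone convergence, $W$ has a limit in $[0,\infty]$.

Suppose that this limit is finite. Then $\nu$ is bounded, and $w_1$ is bounded in $\tau$ for almost every neuron. Choose such a neuron with $u_2^0\ge0$ and $w_1^0>0$. For $\tau\ge1$ it satisfies $\dot w_1\ge\alpha\nu/C$, so $\int_0^\infty\alpha\nu<\infty$. Since $\|\dot u_2\|\le C\alpha\nu W$, the norm $\|u_2\|$ is bounded. Then $G\le C\alpha\nu\|u_2\|W$ is integrable in $\tau$. This is impossible for a positive increasing function. Hence $W\to\infty$. Either $\nu\equiv1$ or $\nu^2=1+W^2-\varsigma_w^2\to\infty$, so $\nu_0=\inf\nu$ is positive.

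Call a neuron \emph{good} if $u_2^0\ge0$ and $w_1^0\ge\varsigma_w/\nu_0$. Good neurons have positive probability. A good neuron $(\check u,\check w)$ satisfies $\nu\check w\ge\varsigma_w$ and $\check u\ge\phi(\varsigma_w)T$ at all times. The function $h\phi'(h)$ is decreasing for $h\ge\varsigma_w$. So whenever $\tau\ge1$ and an arbitrary neuron has $|w_1|\ge\check w$,
\[
\frac{\mathrm d}{\mathrm d\tau}w_1^2\le2\alpha\,(|u_2^0|+CT)\,\nu\check w\,\phi'(\nu\check w)\le C(1+|u_2^0|)\,\frac{\mathrm d}{\mathrm d\tau}\check w^2 .
\]
Integrate from the last time in $[1,\tau]$ at which $|w_1|\le\check w$, or from $1$ if there is no such time. Together with \eqref{eq:apriori} on $[0,1]$, this gives $w_1^2\le(w_1^0)^2+C(1+|u_2^0|)\check w^2$. Therefore
\[
W\le\|w_1\|_{L^4}\le C\check w\qquad\text{for every good neuron.}
\]
Averaging over the good neurons gives $\|w_1\|_{L^4}\le CW$. The three lower bounds follow by keeping the contribution of the good neurons and using \eqref{eq:wrongsign} for the others.
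\end{proof}

\subsection{A gradient flow of Sturm--Liouville potentials}

For $Q\in L^1(0,1)$, let $X_Q$ and $\tilde X_Q$ solve $X''+QX=0$ with
\[
X_Q(0)=0,\quad X_Q'(0)=1,\qquad\qquad \tilde X_Q(1)=0,\quad \tilde X_Q'(1)=-1 .
\]
Both are Lipschitz functions of $Q$, from bounded subsets of $L^1$ to $\mathcal C^1$. The constancy of the Wronskian gives $X_Q(1)=\tilde X_Q(0)$. The Pr\"ufer angle, which is the continuous polar angle of $(X_Q',X_Q)$, starts at $0$ and crosses the multiples of $\pi$ only upward. Consequently
\begin{equation}\label{eq:prufer}
X_Q(1)<0\quad\Longrightarrow\quad\text{the Pr\"ufer angle at $t=1$ exceeds }\pi .
\end{equation}

\begin{lemma}\label{lem:sturm}
Let $\bar Q(v)\in\mathcal C[0,1]$ solve $\partial_v\bar Q=X_{\bar Q}\tilde X_{\bar Q}$ with $\bar Q(0)=0$. There are $\gamma\in(0,1)$ and $v_1>\gamma$ such that $\bar Q$ exists on $[0,v_1]$, and $X_{\bar Q(v)}(1)\le-2\gamma$ for $v\in[v_1-\gamma,v_1]$.
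\end{lemma}

\begin{proof}
Write $X$ and $\tilde X$ for $X_{\bar Q}$ and $\tilde X_{\bar Q}$. Variation of constants gives $\partial_vX(1)=-\int_0^1X^2\tilde X^2<0$. It therefore suffices to show that $X(1)$ reaches zero.

Suppose instead that $X(1)>0$ on the whole maximal interval of existence. By continuity in $v$, the Pr\"ufer angle at $t=1$ stays in $(0,\pi)$. So $X>0$ on $(0,1]$, and likewise $\tilde X>0$ on $[0,1)$. Hence $\bar Q\ge0$, and $X$ and $\tilde X$ are concave, with $X\le t$ and $\tilde X\le1-t$. In particular $\bar Q\le v$, so the solution is global.

On $[\frac14,\frac34]$, a nonnegative concave function on $[0,1]$ is at least one quarter of its maximum. Thus
\begin{equation}\label{eq:harnack}
\max_{[0,1]}\bar Q(v)\le\int_0^v\max X\cdot\max\tilde X\rd v'\le16\min_{[1/4,3/4]}\bar Q(v)\le64\pi^2 .
\end{equation}
The last inequality is Sturm's comparison theorem, since $X$ has no zero in $[\frac14,\frac34]$. It follows that $X(t)\ge t-64\pi^2t^3/6$. So $\max X$ is bounded below by an absolute constant, and so is $\max\tilde X$. The integral in \eqref{eq:harnack} is then unbounded in $v$, which is a contradiction.
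\end{proof}

\subsection{Estimates near the sheared network}

Let $\Theta^*$ be the point of the ascent at a large time $\tau$. From now on $\alpha,\nu,T,W,c$ denote the values at $\Theta^*$, and we set $Y=G(\Theta^*)$. This determines $H$. We first choose $\tau$ large and then $R$ large. We write $o_R(1)$ for a quantity that tends to zero as $R\to\infty$ with $\tau$ fixed. We write $o(1)$ for a quantity that tends to zero when first $R\to\infty$ and then $\tau\to\infty$. Unless stated otherwise, constants are independent of $\tau$ once $R$ is large enough. By Lemma~\ref{lem:shear},
\begin{equation}\label{eq:small}
T/c=o(1),\qquad W/c=o(1),\qquad TW/c\le C .
\end{equation}

Let $\cN(\varepsilon)$ be the ball of radius $\varepsilon$ about $\Theta^*$, and put $\delta\theta=\theta-\theta^*$. Let $n^\circ$ be the gradient of the function $\theta\mapsto u_1w_2\sigma'(b)$ at $\theta^0$. Its components in $u_1$, $w_2$ and $b$ are
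\[
w_2^0\sigma'(b^0),\qquad u_1^0\sigma'(b^0),\qquad u_1^0w_2^0\sigma''(b^0),
\]
and the last one is omitted if there are no biases. Define
\[
\mu=\av{|n^\circ|^2}>0,\qquad n=n^\circ\mathbf 1_{\{|n^\circ|\le c\}},\qquad
Q(t)=-c\,\av{\delta\theta\cdot n}_t .
\]
The function $Q$ will be the potential of the oscillator. With $\sS=\operatorname{diag}(1,c)$, we rescale the near point by
\[
\psi=\frac{F_\epsilon}{\epsilon\alpha\nu c},\qquad
\hat z=\frac{\sS^{-1}z_\epsilon}{\epsilon\nu},\qquad
\hat q=\frac{\sS\,q_\epsilon}{\alpha c},\qquad\text{so that}\quad\psi=\hat q(1)\cdot\hat z(1).
\]
Finally, let $r=(r_j)$ be the vector of far residuals $r_j=F_{jR}-y_{jR}$. Here $j=1$ if the readout is fixed, and $j=1,2$ if it is trained.

\begin{lemma}\label{lem:near}
Fix $B$. Uniformly on $\cN(B/c)$, we have $\|Q\|_{L^2}\le Cc\|\delta\theta\|\le C$, and the following hold.
\begin{enumerate}[label=\textup{(\alph*)}]
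\item $\hat z=(X_Q',X_Q)+o(1)$ uniformly in $t$, and $\psi=X_Q(1)+o(1)$.
\item $\av{\nabla_\theta\psi\cdot n}_t=c\,\big(\mu X_Q\tilde X_Q+o(1)\big)$, with the error measured in $L^1(0,1)$.
\item $\int_0^1|\av{\nabla_\theta F_{jR}\cdot n}_t|\rd t\le C\alpha T/c$.
\item $\|\nabla_{(u,a)}\psi\|\le Cc$ and $\alpha|r|\le C\,\|\nabla_{(u,a)}\tfrac12|r|^2\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) With $h=w\cdot z_\epsilon$, write $\Sigma_\epsilon=hg$, $\partial_h\Sigma_\epsilon=\tilde g$ and $\partial_b\Sigma_\epsilon=hg'$, where
\[
g=\frac12\int_{-1}^1\sigma_\epsilon'(b+\lambda h)\rd\lambda,\quad
\tilde g=\frac{\sigma_\epsilon'(b+h)+\sigma_\epsilon'(b-h)}2,\quad
g'=\frac12\int_{-1}^1\sigma_\epsilon''(b+\lambda h)\rd\lambda .
\]
These three functions are bounded. As $R\to\infty$ we have $z_\epsilon\to0$, so they converge in $L^4$ to $\sigma'(b)$, $\sigma'(b)$ and $\sigma''(b)$, uniformly on the ball. In particular, with $g^0=\sigma'(b^0)$, we have $\|g-g^0\|+\|\tilde g-g^0\|\le C/c$ and $\|g'-\sigma''(b^0)\|=o(1)$. The equations \eqref{eq:zq} become
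\[
z_\epsilon'=Az_\epsilon,\qquad q_\epsilon'=-\tilde A^\top q_\epsilon,\qquad
A=\av{uw^\top g}_t,\quad \tilde A=\av{uw^\top\tilde g}_t .
\]
By independence, $\av{u^*w^{*\top}g^0}_t=c\,\se_2\se_1^\top$. H\"older's inequality gives
\[
\av{|u_iw_jg-u_i^*w_j^*g^0|}\le\frac Cc\,(1+\|u_i^*\|_{L^4})(1+\|w_j^*\|_{L^4}).
\]
By \eqref{eq:small}, the entries $A_{11}$, $A_{22}$ and $A_{21}/c-1$ are $o(1)$ in $L^1(0,1)$.

The entry $A_{12}$ needs a finer estimate. We have
\begin{align*}
u_1w_2g-u_1^0w_2^0g^0-\delta\theta\cdot n^\circ
={}&\delta u_1\,\delta w_2\,g+(\delta u_1\,w_2^0+u_1^0\,\delta w_2)(g-g^0)\\
&+u_1^0w_2^0\,\big(g-g^0-\sigma''(b^0)\,\delta b\big).
\end{align*}
In $L^1$, the first term is $O(c^{-2})$, and the second is at most $\frac Cc\|g-g^0\|_{L^4}=o(1)/c$. In the third term, $g$ may be replaced by $\sigma'(b)$ at a cost $o_R(1)$. The bracket then equals $\delta b$ times a bounded function that tends to zero in measure, because $\sigma''$ is continuous. So this term is $o(1)/c$ too. Since $\|n-n^\circ\|=o(1)$, we conclude that $cA_{12}=-Q+o(1)$. Altogether,
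\[
\sS^{-1}A\,\sS=\begin{pmatrix}A_{11}&cA_{12}\\ A_{21}/c&A_{22}\end{pmatrix}
=\begin{pmatrix}0&-Q\\1&0\end{pmatrix}+o(1)\qquad\text{in }L^1(0,1),
\]
and the same holds for $\tilde A$. Moreover $\hat z(0)=\se_1+o(1)$ and $\hat q(1)=\se_2+o(1)$. Gr\"onwall's inequality now gives (a), together with $\hat q=(\tilde X_Q,-\tilde X_Q')+o(1)$.

(b) Write $n=(n_u,n_w,n_b)$. By \eqref{eq:grad},
\[
\av{\nabla_\theta\psi\cdot n}_t=\hat q^\top\sS^{-1}N\,\sS\,\hat z,\qquad
N=\av{g\,n_uw^\top+\tilde g\,u\,n_w^\top+g'\,n_b\,uw^\top}_t .
\]
Expand $u=u^*+\delta u$ and $w=w^*+\delta w$. The truncation of $n$ gives $\av{|\delta u||\delta w||n|}\le C/c$. All moments of $n$ are bounded, so H\"older's inequality handles the other terms. In $L^1(0,1)$ we find
\[
N_{12}=\av{|n^\circ|^2}+o(1),\qquad N_{11}=O(W),\qquad N_{22}=O(T),\qquad N_{21}=O(TW).
\]
By \eqref{eq:small}, $\sS^{-1}N\sS=c\,(\mu\,\se_1\se_2^\top+o(1))$. This proves (b).

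(c) We have $\nabla_\theta F_{jR}=\nabla_\theta G_{jR}$. Since $n$ is bounded, Lemma~\ref{lem:far}(a) allows us to replace $G_{jR}$ by $G$. Now $n_u$ is parallel to $\se_1$ and $n_w$ is parallel to $\se_2$. Hence
\[
\av{|\nabla_\theta G\cdot n|}\le C|a_1|+C|a|\,\|u\|\,|V_2|\le C\alpha T/c .
\]

(d) We have $|q_\epsilon|\le C\alpha c$, $|z_\epsilon|\le C\epsilon\nu c$ and $\|w\cdot z_\epsilon\|\le C\epsilon\nu(W+c)$. By \eqref{eq:grad} and \eqref{eq:small} this gives the first bound. For the second, note that $\|w\cdot V-\nu w_1^*\|\le CW/c=o(1)$.

If the readout is fixed, then $\alpha=1$. By Lemmas~\ref{lem:far} and~\ref{lem:shear}, $\|\nabla_uF_R\|\ge\|\phi(\nu w_1^*)\|-o(1)\ge1/C$, and the bound follows.

If the readout is trained, we use instead
\[
\nabla_a\tfrac12|r|^2=r_1z_R(1)+r_2z_{2R}(1)=(r_1+2r_2)\,z_R(1)-r_2\,\big(2m_R(1)-m_{2R}(1)\big).
\]
The vector $z_R(1)=RV+m_R(1)$ has length at least $T$ for large $R$, and its direction is $\se_1+o(1)$. The second vector is
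\[
2m_R(1)-m_{2R}(1)=m+o_R(1)=\av{u_2^*\phi(\nu w_1^*)}\,\se_2+T\cdot o(1).
\]
It has length at least $T/C$ and direction $\se_2+o(1)$. Hence $|\nabla_a\frac12|r|^2|\ge T|r|/C\ge\alpha|r|/C$.
\end{proof}

\subsection{The three stages of training}

\begin{proof}[Proof of Proposition~\ref{prop:twist}]
Let $\Theta(s)$ be the planar gradient flow for the data \eqref{eq:labels}.

\medskip
\noindent\emph{Step 1: The far points bring the network close to $\Theta^*$.}
In this step $\tau$ and a time $s_0>0$ are fixed, and constants may depend on both. Let $\bar\Theta$ solve
\[
\dot{\bar\Theta}=-k_0\,(G-Y)\nabla G,\qquad\bar\Theta(0)=\Theta^0,
\]
where $k_0=1$ if the readout is fixed and $k_0=\frac15$ if it is trained. This is a time change of the ascent, and $\bar\Theta(s)\to\Theta^*$ as $s\to\infty$. Put $\Delta(s)=\|\Theta(s)-\bar\Theta(s)\|$. We claim that
\begin{equation}\label{eq:stage1}
\sup_{s\le s_0}\Delta(s)=o_R(1),\qquad |r(s_0)|\le|G(\bar\Theta(s_0))-Y|+o_R(1).
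\end{equation}

The initial loss does not depend on $R$. By the energy identity and the pointwise bound on $\dot u$, the flow stays in a set $\cK_B$ on $[0,s_0]$, with $B$ independent of $R$. All residuals are bounded. By \eqref{eq:split} and Lemma~\ref{lem:far}(b),
\begin{equation}\label{eq:stiff}
\dot\Theta=-R\varrho\,\nabla p-\Big(\sum_jr_j\Big)\nabla G+o_R(1),\qquad\text{where}\quad\varrho=\sum_jj\,r_j .
\end{equation}
If the readout is fixed, then $p=0$, $\nabla p=0$ and $r_1=G-Y+o_R(1)$. Osgood's criterion gives \eqref{eq:stage1}.

Suppose that the readout is trained. Since $2y_R-y_{2R}=Y$, we have
\[
2r_1-r_2=G-Y+o_R(1),\qquad r_1+r_2=\tfrac15(2r_1-r_2)+\tfrac35\varrho .
\]
Hence
\begin{equation}\label{eq:Delta}
\Delta(s)\le CR\int_0^s|\varrho|+C\int_0^s\omega(\Delta)+o_R(1).
\end{equation}
Also $\nabla\varrho=5R\nabla p+O(1)$. As long as $\Delta\le\nu_0/2$ we have $\|\nabla p\|\ge|V|\ge\nu_0/2$. By \eqref{eq:orth}, the inner product of $\nabla p$ and $\nabla G$ is at most $C\omega(\Delta)$ in absolute value. So \eqref{eq:stiff} yields, for large $R$,
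\begin{equation}\label{eq:varrho}
\frac{\mathrm d}{\mathrm ds}|\varrho|\le-\nu_0^2R^2|\varrho|+CR\,\big(\omega(\Delta)+o_R(1)\big).
\end{equation}
Integration gives $R\int_0^s|\varrho|\le C\int_0^s\omega(\Delta)+o_R(1)$. We insert this into \eqref{eq:Delta} and apply Osgood's criterion. This shows that $\Delta$ never reaches $\nu_0/2$ and proves the first part of \eqref{eq:stage1}. By \eqref{eq:varrho}, $\varrho(s_0)=o_R(1)$. The second part follows because $5|r|^2=\varrho^2+(2r_1-r_2)^2$.

We now fix $s_0$ so large that, for all large $R$,
\begin{equation}\label{eq:s0}
\|\Theta(s_0)-\Theta^*\|+|r(s_0)|\le c^{-2}.
\end{equation}

\medskip
\noindent\emph{Step 2: The far residuals relax.}
Put $\kappa=H\epsilon\alpha\nu c$, so that $\kappa=o_R(1)$. This is the size of the force exerted by the near point. Let $\cD=\cL-\frac12H^2$. On any ball $\cN(B/c)$ the function $\psi$ is bounded, and $F_\epsilon=\kappa\psi/H$. Therefore
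\begin{equation}\label{eq:D}
\cD=\tfrac12|r|^2+\kappa\psi+\tfrac12F_\epsilon^2,\qquad F_\epsilon^2=\kappa\cdot o_R(1),\qquad
\dot\Theta=-\nabla\tfrac12|r|^2-\kappa\,(1+o_R(1))\,\nabla\psi .
\end{equation}
By Lemma~\ref{lem:near}(d), it follows that
\begin{equation}\label{eq:PL}
\alpha|r|\le C\big(\|\dot\Theta\|+\kappa c\big)\qquad\text{on }\cN(B/c).
\end{equation}
On the smaller ball $\cN(c^{-3/2})$ we have $\|Q\|_{L^2}=o(1)$, and so $\psi=1+o(1)$. While $\Theta$ is in this ball and $\cD\ge4\kappa$, \eqref{eq:D} gives $|r|^2\ge\cD$. Since $\kappa c=\sqrt\kappa\cdot o_R(1)$, \eqref{eq:PL} then gives $\|\dot\Theta\|\ge\sqrt{\cD}/C$. Together with $\dot\cD=-\|\dot\Theta\|^2$, this shows that $\cD$ decays exponentially and that
\[
\|\dot\Theta\|\le-C\,\frac{\mathrm d}{\mathrm ds}\sqrt{\cD}.
\]
By \eqref{eq:s0}, the distance traveled in this phase is at most $C\sqrt{\cD(s_0)}\le Cc^{-2}$. So the flow cannot leave $\cN(c^{-3/2})$ during this phase, and there is a time $s_1\ge s_0$ with
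\[
\Theta(s_1)\in\cN(c^{-3/2}),\qquad 0<\cD(s_1)\le4\kappa .
\]

\medskip
\noindent\emph{Step 3: The near point turns the shear into a rotation.}
Take $\gamma$ and $v_1$ from Lemma~\ref{lem:sturm}, and introduce the slow time $v=\mu\kappa c^2(s-s_1)$. Let $s_*$ be the first time after $s_1$ at which either $\cD=-\gamma\kappa$ or $v=v_1$. By the energy identity and the Cauchy--Schwarz inequality,
\[
\int_{s_1}^{s_*}\|\dot\Theta\|\rd s\le\Big(5\kappa\cdot\frac{v_1}{\mu\kappa c^2}\Big)^{1/2}=\frac{\sqrt{5v_1/\mu}}c .
\]
So the flow stays in $\cN(B/c)$ with $B=1+\sqrt{5v_1/\mu}$, and Lemma~\ref{lem:near} applies throughout $[s_1,s_*]$. Integrating \eqref{eq:PL} gives
\begin{equation}\label{eq:rint}
\int_{s_1}^{s_*}\alpha|r|\rd s\le\frac Cc .
\end{equation}
By the definition of $Q$ and by \eqref{eq:D},
\[
\dot Q=c\kappa\,(1+o_R(1))\,\av{\nabla_\theta\psi\cdot n}_t+c\sum_jr_j\,\av{\nabla_\theta F_{jR}\cdot n}_t .
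\]
By Lemma~\ref{lem:near}(c) and \eqref{eq:rint}, the time integral of the last sum has $L^1$ norm at most $CT/c=o(1)$. Lemma~\ref{lem:near}(b) then gives, in the slow time,
\[
Q(v)=\int_0^vX_Q\tilde X_Q\rd v'+o(1)\qquad\text{in }L^1(0,1).
\]
By Gr\"onwall's inequality, $Q=\bar Q+o(1)$ in $L^1$. With Lemma~\ref{lem:near}(a), we obtain
\begin{equation}\label{eq:limit}
\hat z=(X_{\bar Q}',X_{\bar Q})+o(1),\qquad \psi=X_{\bar Q}(1)+o(1),\qquad\text{uniformly on }[s_1,s_*].
\end{equation}

We claim that $\cD(s_*)=-\gamma\kappa$. Otherwise the slow time reaches $v_1$ while $\cD>-\gamma\kappa$. The interval $v\in[v_1-\gamma,v_1]$ has length $\gamma/(\mu\kappa c^2)$ in the time $s$. By \eqref{eq:rint}, it contains a time at which $|r|\le C\kappa c$. At that time $|r|^2=\kappa\cdot o_R(1)$ and $\psi\le-2\gamma+o(1)$. Then \eqref{eq:D} gives $\cD\le\kappa(-2\gamma+o(1))<-\gamma\kappa$, which is a contradiction. This proves the claim, and hence $\cL(s_*)<\frac12H^2$.

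\medskip
\noindent\emph{Step 4: Computation of the twists.}
On all of $[0,s_*]$, the flow stays within distance $o(1)$ of the ascent path. On that path $V$ and $a$ are multiples of $\se_1$ and $\se_2$, with coefficients at least $\nu_0$ and $1$. So $V$ and $a$ do not vanish, and their continuous angles stay within $o(1)$ of $0$ and $\pi/2$.

For the far point, $z_R(t)=RV+m_R(t)$, and $m_R$ is bounded independently of $R$. Therefore $\Phi_R(s_*)=-\pi/2+o(1)<0$.

For the near point, \eqref{eq:D} gives $\psi(s_*)\le\cD(s_*)/\kappa=-\gamma$. By \eqref{eq:limit}, $X_{\bar Q}(1)\le-\gamma/2$ at that time. On the compact range $v\le v_1$, the length of $(X_{\bar Q}',X_{\bar Q})$ is bounded above and below by positive constants. Hence, by \eqref{eq:prufer} and \eqref{eq:limit}, the continuous angle of $\hat z(t)$ goes from $o(1)$ at $t=0$ to more than $\pi$ at $t=1$. The matrix $\sS$ preserves each coordinate half-axis and each quadrant, so the angle of $z_\epsilon(1)$ exceeds $\pi$ as well. Thus $\Phi_\epsilon(s_*)>\pi/2-o(1)>0$.
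\end{proof}

\end{document}
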